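# Identifying Jacobians without derivative measurements: a spectral gap condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the Jacobian of an unknown system can be identified from noisy state and input measurements, when the prior bounds only the function, its Jacobian and the Lipschitz constant of the Jacobian. With finite-valued inputs or autonomous chaos, the data may lie on a fractal of very small dimension.

Let a smooth, locally invertible plant have an attracting equilibrium with poles $|\lambda_1|\ge\dots\ge|\lambda_n|$. Suppose that $|\lambda_{i+1}|>|\lambda_1\lambda_i|$ for all $i$, and that some input excursion returning to the equilibrium satisfies a nondegeneracy condition, which is generic for single pulses. We prove that at every reachable state the worst-case Jacobian error is $O((\mu+\eta)^a)$. Here $\mu$ is the noise bound, $\eta$ is the covering radius of the data in the reachable set, and
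$$a=\frac12\prod_{i=1}^{n-1}\Big(1-\frac{\log|\lambda_i/\lambda_{i+1}|}{\log|1/\lambda_1|}\Big).$$
An analogous result holds on homoclinic classes of chaotic maps. For weakly nonlinear plants with binary input and real poles of distinct moduli below $1/2$, the threshold is sharp. For these plants the exponent is also sharp, up to an error that vanishes with the nonlinearity.

## 1. Introduction

Let a plant be described by
$$x_{t+1}=F_o(x_t,u_t)+\xi_t,\tag{1}$$
where the state $x_t\in\mathbb R^n$ is measured, the input $u_t$ belongs to a finite set $U$, and $\xi_t$ is a bounded disturbance. The map $F_o$ is unknown and has a Lipschitz Jacobian in $x$. We ask whether a record of states and inputs determines this Jacobian, and how accurately.

*Sobolev identification.* Novara, Nicolì and Calafiore [1] argue that models for multi-step prediction and control should reproduce the derivatives of the plant. They extend Set Membership identification [2] accordingly. Their methods use derivative samples, which experiments seldom provide. They therefore estimate these samples by local linear fits, under an assumed excitation condition. Which experiments actually contain the derivatives is left open.

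*Thin data.* Binary test signals, relays and switching converters give finite input sets. Autonomous systems correspond to a single input value. If the plant is dissipative, its states may accumulate on a set of dimension far below $n$. An unknown-but-bounded disturbance cannot be relied on to thicken this set, because it may be zero.

**Remark 1.** The following informal picture explains the results. Near an equilibrium, a piece of the data of diameter $s$ extends only about $s^{\gamma_i}$ along the $i$th mode, where $\gamma_i=\log|\lambda_i|/\log|\lambda_1|$. The Taylor remainder has size $s^2$, so modes with $\gamma_i>2$ appear to be lost. For linear plants they can indeed be lost.

For nonlinear plants there is a second source of information. The subspace on which the gradient is already known turns from point to point. If it turns faster than a Lipschitz gradient can follow, one more mode is revealed. This step can be repeated through the whole spectrum. ⋆

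*Related literature.* Local linear estimation of Jacobians goes back at least to Eckmann and Ruelle [3]. Its convergence is proved in [4] when the invariant measure is sufficiently spread out, and failures caused by curvature are studied in [5]. For analytic models, [6] proves excitation of finite dictionaries under noise and inputs with a continuous component. Uniqueness of analytic vector fields on attractors of dimension above $n-1$ is proved in [7]. These results do not give Jacobian bounds under the present prior on sets of arbitrarily small dimension.

Whitney extension theory [8, 9] describes the derivatives compatible with data on a general set, and leads to convex fitting methods [10]. Smooth curves and surfaces containing self-affine sets are studied in [11].

We borrow three ideas from dynamics. Invariant subspaces typically fail to be Lipschitz when a spectral inequality fails [12]. One excursion from a periodic orbit can certify a twisting property [13]. A large spectral gap, together with separation, puts an invariant set inside a submanifold [14]. The new element is the cascade that turns the first two facts into a stability estimate for derivatives, together with a matching construction.

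*Main contributions.*

1. For driven plants with a nondegenerate attracting periodic regime, the gap condition gives the exponent $a$ at every state reachable from that regime. Under fading memory, it also gives a uniform Hölder bound, with a possibly smaller exponent (Theorem 1).
2. Under the corresponding stable and unstable conditions at a homoclinic orbit, the full Jacobian is determined on the homoclinic class, whatever its dimension (Theorem 2).
3. For weakly nonlinear plants with binary input and real poles of distinct moduli below $1/2$, we prove nearly matching upper and lower bounds. One gap above the threshold makes identification impossible (Theorem 3).

It follows that an arbitrarily small nonlinearity can make an unidentifiable Jacobian identifiable. It also follows that the excitation condition of [1] does not suffice for convergence.

*Paper organization.* Sections 2 and 3 give the notation and the problem. Section 4 describes a convex method. Sections 5 and 6 contain the upper bounds and their optimality. Section 7 gives two examples and Section 8 concludes. Proofs are collected in the Appendix.

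## 2. Notation and preliminaries

The symbol $|\cdot|$ denotes the Euclidean or operator norm. Gradients are row vectors. We write $\|h\|_Y$ for the supremum of $|h|$ over the points of $Y$ where $h$ is defined. The *Lipschitz norm* is the supremum norm plus the Lipschitz constant $\operatorname{Lip}$. The notation $\alpha\asymp\beta$ means that $\alpha/\beta$ is bounded above and below by positive constants.

Fix a compact convex set $X\subset\mathbb R^n$ with nonempty interior, and put
$$\|h\|_*=\|h\|_X+\|Dh\|_X+\operatorname{Lip}(Dh).$$

**Whitney's theorem** [8]. *Let $Y\subset X$ be closed. Suppose that values $z_y$ and matrices $J_y$ satisfy, for all $y,y'\in Y$,*
$$|z_y|,|J_y|\le M,\qquad |J_y-J_{y'}|\le M|y-y'|,\qquad |z_{y'}-z_y-J_y(y'-y)|\le M|y-y'|^2.\tag{2}$$
*Then some $h$ with $\|h\|_*\le C_nM$ has $h(y)=z_y$ and $Dh(y)=J_y$ on $Y$.*

The maps $\phi_u=F_o(\cdot,u)$ are assumed to be $C^\infty$ near $X$, with invertible Jacobians. For an input word $w=u_1\cdots u_k$, written with the most recent input first, set $\phi_w=\phi_{u_1}\circ\dots\circ\phi_{u_k}$.

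## 3. Problem formulation

A record consists of inputs $u_t$ and measured states $\tilde x_t\in X$ satisfying
$$|\tilde x_{t+1}-F_o(\tilde x_t,u_t)|\le\mu,\qquad 0\le t<N.\tag{3}$$
The bound $\mu$ covers both disturbances and measurement errors. We know a number $\Gamma>\max_u\|\phi_u\|_*$. The higher smoothness of the plant is not part of the prior.

**Definition 1.** The Feasible Function Set $\mathrm{FFS}$ consists of all $F$ that satisfy (3) and $\max_u\|F(\cdot,u)\|_*\le\Gamma$. The Sobolev radius of information on $Y\subset X$ is
$$\mathcal R(Y)=\inf_{\hat F}\ \sup_{F\in\mathrm{FFS}}\ \max_u\Big(\|(F-\hat F)(\cdot,u)\|_Y+\|D(F-\hat F)(\cdot,u)\|_Y\Big).$$

Each theorem specifies a compact operating set $K\subset\operatorname{int}X$. The *covering radius* of the record is
$$\eta=\max_{u\in U}\ \max_{x\in K}\ \min_{t:\,u_t=u}|x-\tilde x_t|.$$

**Problem 1.** Decide whether $\mathcal R(K)\to0$ as $\mu+\eta\to0$. Find the rate, and a convex method that attains it.

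## 4. Identification method

**Method 1.** For each $u\in U$:

1. At the points $\tilde x_t$ with $u_t=u$, find values $z_t$ and matrices $J_t$ that satisfy (2) with $M=\Gamma$, and $|z_t-\tilde x_{t+1}|\le\mu$.
2. Extend them to a model $\hat F(\cdot,u)$ by Whitney's theorem.

Step 1 is a convex feasibility problem of a known type [10]. It is feasible because the true values and Jacobians satisfy its constraints. Unlike separate local fits, it couples the Jacobians at different points.

Let $F$ be either this model or a member of FFS, and let $h$ be a component of $(F-F_o)(\cdot,u)$. Then
$$\|h\|_*\le C,\qquad \|h\|_K\le C(\mu+\eta).\tag{4}$$
Our upper bounds use only (4). They therefore also bound the error of Method 1, which needs no knowledge of the poles.

## 5. Uncertainty bounds

### 5.1 The gap condition

**Definition 2.** Let $A$ be a square matrix and $\psi$ a $C^2$ map near the origin of the same space. The pair $(A,\psi)$ is *nondegenerate* if:

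- **(N1)** $A=\operatorname{diag}(\theta_1O_1,\dots,\theta_mO_m)$, where $1>\theta_1>\dots>\theta_m>0$ and each $O_i$ is $\pm1$ or a planar rotation other than $\pm I$.
- **(N2)** The first block of $e=\psi(0)$ is nonzero.
- **(N3)** $D\psi(0)=\bar L\bar R$, where $\bar L$ is unit block lower triangular, $\bar R$ is invertible and block upper triangular, and $\bar L_{i+1,i}\ne0$ for all $i<m$.

Define
$$g_i=\frac{\log(\theta_i/\theta_{i+1})}{\log(1/\theta_1)},\qquad a(A)=\frac12\prod_{i=1}^{m-1}(1-g_i).\tag{5}$$
The *gap condition* is $g_i<1$ for all $i$, that is, $\theta_{i+1}>\theta_1\theta_i$. It says that consecutive decay rates differ by less than the slowest rate. The ratio of the fastest rate to the slowest may be large.

### 5.2 Driven plants

An *attracting regime* is a fixed point $p$ of some $\phi_{w_0}$ whose multipliers lie in the open unit disc. It is *nondegenerate* if there are a $C^2$ chart $\kappa$ with $\kappa(0)=p$ and a word $w_1$ such that
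$$A=\kappa^{-1}\phi_{w_0}\kappa\ \text{ is linear},\qquad \psi=\kappa^{-1}\phi_{w_1}\kappa,$$
and $(A,\psi)$ is nondegenerate. Thus $w_1$ is an excursion that returns near $p$.

The plant has *fading memory* if $\phi_u(X)\subset\operatorname{int}X$ for all $u$, and $|D\phi_w|\le C\theta^{|w|}$ on $X$ for some $\theta<1$ and all $w$.

**Theorem 1.** *Let $p$ be a nondegenerate attracting regime satisfying the gap condition. Let $K\subset\operatorname{int}X$ be the closure of the set of states reachable from $p$.*

*(i) At every reachable state $x$,*
$$\mathcal R(\{x\})\le C_x(\mu+\eta)^{a(A)}.$$
*Moreover, $\mathcal R(K)\to0$ as $\mu+\eta\to0$.*

*(ii) Under fading memory, there is $a'>0$ such that every record whose input contains all words of length $T+1$ satisfies*
$$\mathcal R(K)\le C(\mu+\theta^T)^{a'}.$$

**Proof.** Given in the Appendix. □

A de Bruijn sequence meets the requirement in (ii) with $N=|U|^{T+1}+T$. The error is then bounded by a positive power of $\mu+1/N$. Part (i) needs no global stability.

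### 5.3 Chaotic plants

Let $F_o$ be an autonomous smooth diffeomorphism of $\mathbb R^n$ with a saddle fixed point $p$ and a transversal homoclinic orbit. Suppose that in a $C^2$ chart at $p$ it is linear:
$$(v,z)\mapsto(A_uv,A_sz).$$
Choose points $(v^*,0)$ and $(0,e)$ of the homoclinic orbit in this chart, with $F_o^l(v^*,0)=(0,e)$. By transversality, the preimage of $\{v=0\}$ under $F_o^l$ is a graph $v=\omega^*(z)$ near $(v^*,0)$. Define $\psi_s$ by
$$F_o^l(\omega^*(z),z)=(0,\psi_s(z)).$$
The same construction for $F_o^{-1}$ gives $\psi_u$. The orbit is *nondegenerate* if both $(A_s,\psi_s)$ and $(A_u^{-1},\psi_u)$ are nondegenerate.

**Theorem 2.** *Suppose that $p$ has a nondegenerate homoclinic orbit, and that $A_s$ and $A_u^{-1}$ satisfy the gap condition. Let $K\subset\operatorname{int}X$ be the closure of the transversal homoclinic points of $p$. At $p$ and at each such point $x$,*
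$$\mathcal R(\{x\})\le C_x(\mu+\eta)^{\min\{a(A_s),\,a(A_u^{-1})\}}.$$
*Moreover, $\mathcal R(K)\to0$ as $\mu+\eta\to0$.*

**Proof.** Given in the Appendix. □

In particular, a noise-free orbit whose closure contains $K$ determines the Jacobian on $K$. It therefore determines all Lyapunov exponents of every invariant measure on $K$.

**Proposition 1.** *(a) Consider plants with an attracting equilibrium $p$ of $\phi_0$ and another input value $1$ for which $\phi_1(p)$ lies in the basin of $p$. The equilibrium is nondegenerate on a $C^\infty$-open and dense set of these plants.*

*(b) A transversal homoclinic orbit can be made nondegenerate by an arbitrarily $C^\infty$-small perturbation.*

**Proof.** Given in the Appendix. □

## 6. Optimality analysis

Let $n\ge2$ and $U=\{0,1\}$. Consider the linear plant $A_0x+bu$, where $b_1\ne0$ and
$$A_0=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \lambda_i\in\mathbb R,\qquad 1>|\lambda_1|>\dots>|\lambda_n|>0.$$
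Let $X$ be a ball that both input values map into its interior. Compute $g_i$ and $a$ from $A_0$ by (5).

Nearby plants have fading memory. For each of them, let $K$ be the closure of the set reachable from the equilibrium of $\phi_0$. After rescaling, these plants include the small-signal binary tests of any smooth system with linearization $(A_0,b)$.

**Theorem 3.** *For every $\epsilon>0$, the linear plant has a $C^2$ neighborhood in which every smooth $F_o$ has the following properties.*

*(i) If all $g_i<1$ and the equilibrium is nondegenerate, then*
$$\mathcal R(K)\le C(\mu+\eta)^{a-\epsilon}.$$

*Suppose also that $|\lambda_1|<1/2$, and that the record is an exact trajectory starting in $K$, with any input and any length.*

*(ii) If all $g_i<1$, then for all $x\in K$ and all small noise bounds $\mu$,*
$$\mathcal R(\{x\})\ge c\,\mu^{a+\epsilon}.$$

*(iii) If some $g_i>1$, then $\mathcal R(\{x\})\ge c$ for all $x\in K$, even when $\mu=0$.*

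*The constants $c,C>0$ do not depend on the record.*

**Proof.** Given in the Appendix. □

The lower bounds hold on an open set of plants, so they apply to nondegenerate plants too. The restriction $|\lambda_1|<1/2$ separates the states produced by different input histories. We do not claim that the gap condition is necessary without such separation.

## 7. Examples

### 7.1 A nonlinearity that restores identifiability

Let $u_t\in\{0,1\}$, put $x^0_t=0$, and consider
$$x^i_{t+1}=2^{-i-1}x^i_t+u_t(1+\beta x^{i-1}_t),\qquad i=1,\dots,n.$$
The origin is an equilibrium for $u=0$, and $\phi_0=A$ is already linear. Take $\psi=\phi_1$. Then $e=(1,\dots,1)$ and $D\psi=(I+\beta ZA^{-1})A$, where $Z$ is the lower shift matrix.

The pair is therefore nondegenerate whenever $\beta\ne0$. Every $g_i$ equals $1/2$, so Theorem 1 gives the exponent $2^{-n}$.

Now take $\beta=0$ and $n\ge3$. The plant is linear and controllable. If the histories of $x,y\in K$ first differ at depth $t$, then
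$$|x^1-y^1|\ge\tfrac23\,4^{-t},\qquad |x^n-y^n|\le2\cdot16^{-t}.$$
By Whitney's theorem, some $h$ with $\|h\|_*<\infty$ vanishes on $K$ and has gradient $(0,\dots,0,1)$ there. The Jacobian is not identifiable.

### 7.2 Positive definite local regressions are not sufficient

Keep $\beta=0$ and this function $h$. Start in $K$ and apply an input containing every finite word. By controllability, every neighborhood of a point of $K$ contains $n+1$ affinely independent data points. Hence every local regression matrix is eventually positive definite.

The noise-free samples of $h$ satisfy the hypotheses of Theorem 7 in the November 2019 version of [1]. All these samples are zero, so every local fit returns a zero gradient, whereas $\nabla h\ne0$ on $K$. That convergence statement therefore needs a stronger excitation hypothesis.

## 8. Conclusions

Under a Lipschitz-Jacobian prior, a nondegenerate plant reveals its full Jacobian on its operating set when consecutive decay rates are close enough. For the separated, weakly nonlinear plants of Section 6, the threshold is sharp and the product (5) gives the exponent in the limit of weak nonlinearity.

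The constants in the upper bounds come from compactness and are not explicit. The boundary case $g_i=1$ and the exact threshold for overlapping input histories remain open.

## Appendix: Theorem proofs

### A.1 The cascade lemma

Fix a nondegenerate pair $(A,\psi)$ satisfying the gap condition, and a closed ball $B_0$ about $0$ in the domain of $\psi$.

A family $\mathcal S$ of subsets of $B_0$, each containing $0$, is *branching* if there are $t_0$ and numbers $\varepsilon(t)\to0$ with the following properties for all $S\in\mathcal S$ and $t\ge t_0$:

- **(B1)** $A^tS'\subset S$ for some $S'\in\mathcal S$.
- **(B2)** $A^t\psi'(S'')\subset S$ for some $S''\in\mathcal S$ and some $\psi'$ with $\|\psi'-\psi\|_{C^2(B_0)}\le\varepsilon(t)$.

In the lemma we suppress the sequence index. Subscripts refer to the blocks of $A$.

**Lemma 1.** *Let $\mathcal S$ be branching. Consider a sequence of sets $S\in\mathcal S$ and of functions $f$ on a fixed ball about $0$, with*
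$$\nabla f(z)=c(z)\,\Delta\,R(z),\qquad \Delta=\operatorname{diag}(d_1I,\dots,d_mI),\quad d_i>0.\tag{6}$$
*Assume that $|c(0)|=1$, $\operatorname{Lip}(c)\to0$ and $d_{i+1}/d_i\to0$. Assume that $R$ is block upper triangular, and that $R$ and $R^{-1}$ are bounded in Lipschitz norm. Define $\tau_{m-1},\dots,\tau_1$ and $\tau$ by*
$$(1-g_j)\tau_j=\log\frac{d_j}{d_{j+1}}+g_j\sum_{l>j}\tau_l,\qquad \tau=\sum_j\tau_j.\tag{7}$$
*Then $\liminf\|f\|_S/(d_1e^{-2\tau})>0$.*

**Proof.** Suppose that the ratio tends to zero along a subsequence. We pass to further subsequences, and to smaller fixed balls, without comment.

We modify $(f,S)$ in stages $j=m,m-1,\dots,1$, never increasing $\|f\|_S$. At stage $j$, the representation (6) will hold with:

- **(a)** $c,R,R^{-1}$ bounded in Lipschitz norm, and $\operatorname{Lip}(c_i)\to0$ for $i<j$;
- **(b)** $(c_1,\dots,c_j)(0)$ bounded away from zero;
- **(c)** $d_{i+1}/d_i\to0$ for $i\ne j$, and $d_{j+1}\asymp d_j$ if $j<m$.

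The hypotheses give stage $m$. We pass from stage $j+1$ to stage $j$ in two steps.

*Waiting.* Let $t=\lfloor\tau_j/\log(1/\theta_1)\rfloor$, which tends to infinity. Put $\Theta=\operatorname{diag}(\theta_iI)$. On any fixed ball, $f\circ A^t$ eventually has the form (6), with
$$\tilde R(z)=\Theta^{-t}R(A^tz)A^t$$
and
$$(\tilde c_i(z),\tilde d_i)=\begin{cases}\big(\nu^{-1}\theta_1^{-t}c_i(A^tz),\ \nu\theta_1^t\theta_i^td_i\big),&i\le j,\\[2pt] \big(\nu^{-1}c_i(A^tz),\ \nu\theta_i^td_i\big),&i>j.\end{cases}$$
Here $\nu\ge1$ is the least number for which $|\tilde c(0)|\le1$.

Since $|A|=\theta_1$, property (a) gives $\operatorname{Lip}(\tilde c)\to0$. Thus $\tilde c$ converges in Lipschitz norm to a constant $c^*$. We have $(c^*_1,\dots,c^*_{j+1})\ne0$. If $\nu$ is bounded, this follows from (b). If $\nu\to\infty$, then $|c^*|=1$ and the blocks with $i>j$ vanish.

The $(k,l)$ block of $\tilde R$ is $(\theta_l/\theta_k)^tR_{kl}(A^tz)O_l^t$. Hence $\tilde R$ converges in Lipschitz norm to a constant invertible block diagonal matrix $H$.

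For $i\ne j$, this step adds $g_i\tau_j+O(1)$ to $\log(d_i/d_{i+1})$. For $i=j$, it subtracts $(1-g_j)\tau_j+O(1)$. Including the effect of earlier stages, (7) gives (c) for stage $j$. Also,
$$\tilde d_1\ge d_1e^{-2\tau_j}.\tag{8}$$

If $(c_1^*,\dots,c_j^*)\ne0$, take $f\circ A^t$ and the set from (B1). This is stage $j$.

*Excursion.* Otherwise $c^*_{j+1}\ne0$. By (N1), the row vectors $c^*_{j+1}H_{j+1}O_{j+1}^k$, $k=0,1$, span their block. By (N3), we can fix $k\in\{0,1\}$ with
$$c^*_{j+1}H_{j+1}O_{j+1}^k\bar L_{j+1,j}\ne0.\tag{9}$$
Apply (B2) at time $t+k$, and take the function $f\circ A^{t+k}\circ\psi'$ with the set $S''$.

The matrix $\tilde R(A^k\psi'(z))A^kD\psi'(z)$ converges in Lipschitz norm to $HA^kD\psi(z)$. On a small fixed ball it therefore has a block factorization $L'(z)R'(z)$ as in (N3). The factors and their inverses are bounded in Lipschitz norm, and
$$L'(0)\to(HA^k)\bar L(HA^k)^{-1}.$$
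The new function has the form (6) with $\tilde\Delta$, $R'$ and
$$c'(z)=\tilde c(A^k\psi'(z))\,\tilde\Delta L'(z)\tilde\Delta^{-1}.$$
For $l>i$, the ratio $\tilde d_l/\tilde d_i$ tends to zero unless $(l,i)=(j+1,j)$. Consequently, in Lipschitz norm,
$$c'_i=c_i^*+o(1)\quad(i\ne j),\qquad c'_j=\frac{\tilde d_{j+1}}{\tilde d_j}\,c^*_{j+1}L'_{j+1,j}+o(1).$$
This gives (a), and (9) gives (b). We have reached stage $j$.

*Conclusion.* At stage 1, the matrix $\Delta/d_1$ is bounded, so $\nabla f/d_1$ is bounded in Lipschitz norm. By (8) and our supposition, $\|f\|_S/d_1\to0$. Hence $f/d_1$ converges in $C^1$ to a function $f_*$ with $f_*(0)=0$.

Because $R$ is upper triangular, the first block of $\nabla f_*(0)$ is $r=\lim c_1(0)R_{11}(0)$. By (b), $r\ne0$.

By (B2) and compactness, $f_*(A^te_t)=0$ for all large $t$, where $|e_t-e|\le\varepsilon(t)$. Dividing by $\theta_1^t$ gives $rO_1^t\bar e\to0$, where $\bar e$ is the first block of $e$. By (N1) and (N2), the vectors $O_1^t\bar e$ and $O_1^{t+1}\bar e$ span that block, uniformly in $t$. Thus $r=0$, a contradiction. □

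We record one evaluation of (7). Suppose that $\log(d_j/d_{j+1})=g_j\sigma$ for all $j$. The numbers $\sigma_j=\sigma+\sum_{l\ge j}\tau_l$ then satisfy $\sigma_j=\sigma_{j+1}/(1-g_j)$, with $\sigma_m=\sigma$. With $a=a(A)$, this gives
$$2(\sigma+\tau)=\sigma/a.\tag{10}$$

**Corollary 1.** *Let $S$ belong to a branching family. If $\|h\|_*\le1$ on a fixed ball about $0$, then $|\nabla h(0)|\le C\|h\|_S^{a}$.*

**Proof.** Otherwise there are functions $h$ and positive numbers $\delta\to0$ with $\|h\|_S\le\delta$ and $Q=|\nabla h(0)|/\delta^a\to\infty$. Choose $T$ with $s=\theta_1^T\asymp\delta^a$.

The function $f=h\circ A^T$ has the form (6), with
$$c(z)=\frac{\nabla h(A^Tz)}{|\nabla h(0)|},\qquad d_i=|\nabla h(0)|\,\theta_i^T,\qquad R=\Theta^{-T}A^T.$$
Here $\operatorname{Lip}(c)=O(1/Q)$, and $|f|\le\delta$ on the set given by (B1). By (10) with $\sigma=\log(1/s)$,
$$d_1e^{-2\tau}\asymp Qs^{1/a}\asymp Q\delta.$$
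This contradicts Lemma 1. □

### A.2 Proof of Theorem 1

Every $\phi_u$ maps $K$ into itself. The single set $\kappa^{-1}(K)\cap B_0$ is therefore a branching family, with $\psi'=\psi$.

Let $x=\phi_w(p)$. Apply Corollary 1 to a fixed multiple of $h\circ\phi_w\circ\kappa$. Since $D(\phi_w\circ\kappa)(0)$ is invertible, (4) gives the pointwise bound. Reachable states are dense in $K$ and $\nabla h$ is uniformly Lipschitz. Applying the bound on finite nets of reachable states gives $\mathcal R(K)\to0$.

Under fading memory, every $x\in K$ is within $C\theta^k$ of some $\phi_w(p)$ with $|w|=k$. For a fixed $\Lambda>1$, both $\|h\circ\phi_w\|_*$ and $|D\phi_w(p)^{-1}|$ are at most $C\Lambda^k$. Hence
$$\|\nabla h\|_K\le C\theta^k+C\Lambda^{2k}\|h\|_K^a.$$
Taking $k$ to be a small multiple of $\log(1/\|h\|_K)$ gives a bound $C\|h\|_K^{a'}$ with $a'>0$.

Finally, fading memory and (3) keep each segment of the record within $C\mu$ of the exact trajectory with the same initial state and input. If all words of length $T+1$ occur, it follows that $\eta\le C(\mu+\theta^T)$. □

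### A.3 Proof of Theorem 2

Rescale so that the chart contains the product of the closed unit balls, and choose the homoclinic points with $|v^*|,|e|<1$. Fix a small ball $B_0$ and a number $C_1>\|\omega^*\|_{C^2(B_0)}$.

Consider all graphs $v=\omega(z)$ over $B_0$ that are pieces of $W^s(p)$ and satisfy $|\omega|\le1$ and $\|\omega\|_{C^2}\le C_1$. Put
$$S_\omega=\{z\in B_0:(\omega(z),z)\in K\}.$$
The point $(\omega(0),0)$ is $p$ or a transversal homoclinic point. Thus $0\in S_\omega$.

The graph of
$$\omega_t(z)=A_u^{-t}\omega(A_s^tz)$$
is mapped by $F_o^t$ into the graph of $\omega$, and the induced map on $z$ is $A_s^t$. Since $K$ is invariant, this gives (B1).

For large $t$, the function $\omega_t$ is defined on the unit ball, and it tends to zero in $C^2$, uniformly in $\omega$. By the implicit function theorem, the preimage of its graph under $F_o^l$ contains a graph $\omega'$ over $B_0$ that tends to $\omega^*$ in $C^2$. The induced map on $z$ tends to $\psi_s$ in $C^2$. This gives (B2).

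Let $x$ be $p$ or a transversal homoclinic point. For large $k$, the point $F_o^{-k}(x)$ is $(\omega(0),0)$ for one of these graphs. Apply Corollary 1 to a fixed multiple of $z\mapsto h(F_o^k(\omega(z),z))$. This bounds $\nabla h(x)$ on $T_xW^s(p)$ with exponent $a(A_s)$.

The same argument for $F_o^{-1}$ treats $T_xW^u(p)$. The two tangent spaces span $\mathbb R^n$. The rest follows as in Theorem 1(i). □

### A.4 Proof of Proposition 1

We use Sternberg's theorem [15]: a hyperbolic fixed point of a smooth local diffeomorphism is smoothly linearizable if its multipliers satisfy no relation $\lambda_i=\lambda^\alpha$ with $\alpha\in\mathbb N_0^n$ and $|\alpha|\ge2$.

(a) A small affine perturbation of $\phi_0$ gives (N1) in a suitable basis and removes all such relations. For a contraction only finitely many relations are possible, so these properties are open.

The inverse chart is $\lim_tA^{-t}P\circ\phi_0^t$, where $P$ is a Taylor polynomial of sufficiently high order of the formal linearization. This limit converges in $C^2$, locally uniformly in the plant. For $w_1=0^k1$, the pair $(\psi(0),D\psi(0))$ therefore depends continuously on the plant.

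Adding a small affine map to $\phi_1$ leaves the chart unchanged and moves this pair through a neighborhood. Conditions (N2) and (N3) define an open dense set of pairs.

(b) First perturb the multipliers in the same way. The transversal orbit persists. Choose a small linearizing chart. A perturbation supported near one point of the orbit outside this chart moves $(v^*,e,DF_o^l(v^*,0))$ through a neighborhood, without changing the chart.

The remaining conditions require finitely many rational functions of these quantities to be nonzero. Block diagonal choices of $DF_o^l$ show that none of these functions vanishes identically. □

### A.5 Proof of Theorem 3

Let $\zeta>0$ denote a quantity that can be made arbitrarily small by shrinking the neighborhood. Let $\varrho<1$ denote a constant.

For $J$ near $A_0$ and a unit lower triangular $L$ near $I$, factor
$$JL=L^+R,\tag{11}$$
with $L^+$ unit lower triangular and $R$ upper triangular. At $J=A_0$, the map $L\mapsto L^+$ is $L\mapsto A_0LA_0^{-1}$, which is a contraction in the Frobenius norm. For nearby $J$ it is therefore a uniform contraction of a small ball about $I$ into itself, and $|R-A_0|\le\zeta$.

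**Proof of (i).** We may assume $\epsilon<a$. If the bound fails, there are functions with $\|h\|_*\le1$, points $x\in K$, and numbers $\delta\to0$ such that
$$\|h\|_K\le\delta,\qquad |\nabla h(x)|\ge\delta^{a-\epsilon}.$$
Choose $T$ with $s=|\lambda_1|^T\asymp\delta^{a-\epsilon/2}$, and a word $w$ of length $T$ with $x\in\phi_w(K)$. Put $f=h\circ\phi_w\circ\kappa$.

The columns of $D\kappa(0)$ are eigenvectors close to the coordinate axes. On a small ball we thus have $D\kappa=L_0R_0$ with $L_0$ near $I$. Applying (11) along the trajectory gives
$$D(\phi_w\circ\kappa)=L_TR_T\cdots R_0.$$
By contraction, $L_k$ and $R_k$ have Lipschitz constants $O(\varrho^k)$ as functions of $z$.

Let $E_k$ be the diagonal of $(R_k\cdots R_0)(0)$. The moduli of the poles are distinct, so
$$E_k^{-1}R_kE_{k-1}=I+O(\varrho^k)$$
in Lipschitz norm. Hence $E_T^{-1}R_T\cdots R_0$ and its inverse are bounded in Lipschitz norm.

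Also, $\operatorname{Lip}(\phi_w)\le s^{1-\zeta}=o(|\nabla h(x)|)$. It follows that $f$ satisfies the hypotheses of Lemma 1, with $c$ proportional to $(\nabla h\circ\phi_w\circ\kappa)L_T$, and
$$d_1\ge s^{2+O(\zeta)},\qquad \log(d_i/d_{i+1})=(g_i+O(\zeta))\log(1/s).$$
The gaps of the actual equilibrium are also $g_i+O(\zeta)$. The solution of (7) depends smoothly on these data. Lemma 1 and (10) therefore give
$$\delta\ge s^{1/a+O(\zeta)}=\delta^{1-\epsilon/(2a)+O(\zeta)}.$$
This is impossible when $\zeta$ is small. Together with (4), this proves (i).

**Geometry of $K$ when $|\lambda_1|<1/2$.** For the linear plant, the first coordinates of $\phi_0(K)$ and $\phi_1(K)$ are separated by at least
$$|b_1|\,\frac{1-2|\lambda_1|}{1-|\lambda_1|}>0.$$
Separation persists for nearby plants. Chords joining these two sets lie in a fixed cone about the first axis, and matrices near $A_0$ preserve this cone.

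Every point of $K$ thus has a unique input history. Moreover,
$$s=|x_1-x_1'|\asymp|x-x'|\qquad(x,x'\in K),$$
and applying $\phi_u$ multiplies $s$ by a factor within $\zeta$ of $|\lambda_1|$.

Iterating (11) along histories defines $L(x)$ on $K$, with $D\phi_u(x)L(x)=L(\phi_ux)R_u(x)$. For two points of $K$, put
$$M=L(x)^{-1}L(x'),\qquad y=L(x)^{-1}(x'-x).$$
Before fixing the neighborhood, choose $\tilde g_i\in(0,1]$ with $\tilde g_i<g_i$. Put $r_1=1$ and $r_{i+1}=r_i+\tilde g_i$. We claim that
$$|M_{li}|\le Cs^{\min(1,\,r_l-r_i)}\quad(l>i),\qquad |y_l|\le Cs^{\min(2,\,r_l)}.\tag{12}$$

Applying $\phi_u$ to both points gives
$$M^+=R_u(x)MR_u(x')^{-1}+O(s),\qquad y^+=R_u(x)y+O(s^2).$$
By triangularity, the submatrix of $M$ with rows $\ge l$ and columns $\le i$ contracts by $|\lambda_l/\lambda_i|+O(\zeta)$, apart from the term $O(s)$. Likewise, $(y_l,\dots,y_n)$ contracts by $|\lambda_l|+O(\zeta)$, apart from $O(s^2)$.

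For $l\ge2$, divide these norms by the corresponding powers of $s$ in (12). Each quotient obeys $Q^+\le\varrho Q+C$. It is bounded initially, when the most recent inputs differ. This proves (12), since $|y_1|=s$.

By (12), the direction of a chord is within a positive power of $s$ of the first column of $L$, and $L$ is Hölder continuous. When two chords are moved by the same word, their contraction factors at the $k$th step therefore differ by $O(\varrho^k)$. Their total contraction factors are comparable.

Write $K_w=\phi_w(K)$ and $s_w=\operatorname{diam}K_w$. We obtain
$$\operatorname{dist}(K_{w0},K_{w1})\ge c\,s_w,\qquad s_{ww'}\le C\varrho^{|w'|}s_w.\tag{13}$$

**Proof of (iii).** Suppose $g_d>1$, and take $\tilde g_d=1$. Let $J(x)$ be the row vector that annihilates the first $d$ columns of $L(x)$ and whose last $n-d$ entries are $(0,\dots,0,1)$.

By (12), $J(x)$ is $O(s)$ on the first $d$ columns of $L(x')$. Hence $|J(x)-J(x')|\le Cs$. Also $|J(x)(x'-x)|\le Cs^2$, because $r_{d+1}\ge2$.

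Whitney's theorem gives $h$ with $h=0$ and $|\nabla h|\ge1$ on $K$. Add a small multiple of $h$ to one component of $F_o$. The resulting map belongs to FFS for every exact record in $K$. The radius of information is at least half the distance between two feasible maps, which proves (iii).

**Proof of (ii).** Choose the $\tilde g_i$ so that $\frac12\prod(1-\tilde g_i)\le a+\epsilon$. Set
$$\delta_1=\mu^{1/2},\qquad \delta_{i+1}=\delta_i^{1-\tilde g_i}.$$
Then $\delta_n\ge\mu^{a+\epsilon}$ and $\delta_1=o(\delta_n)$. The identity $\delta_{i+1}s^{\tilde g_i}=\delta_i(s/\delta_i)^{\tilde g_i}$ gives, by induction and for bounded $s$,
$$\delta_ls^{r_l-r_i}\le C\max(\delta_i,s)\qquad(l\ge i),\tag{14}$$
$$\delta_ls^{r_l-r_i}\le C\delta_i(s/\delta_i)^{\tilde g_i}\qquad(l>i,\ s\le\delta_i).\tag{15}$$

Choose $x_w\in K_w$ for each word. We define row vectors $q_w$ down the tree of words, and put $J_w=q_wL(x_w)^{-1}$. At the empty word, take $q=(0,\dots,0,\delta_n)$.

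If $s_w\ge\delta_1$ and $w'$ is $w0$ or $w1$, form $q_wL(x_w)^{-1}L(x_{w'})$. Set to zero its entries $i<n$ for which $\delta_i\le s_w$, and call the result $q_{w'}$. Stop at the first words with $s_w<\delta_1$, which we call leaves.

The last entry always equals $\delta_n$. We claim that every $i$th entry is $O(\delta_i)$, and argue by downward induction on $i$. That entry remains zero until the diameter falls below $\delta_i$. By (12) and (15), each later increment is
$$O\big(\delta_i(s_w/\delta_i)^{\tilde g_i}+s_w\big).$$
By (13), these increments sum to $O(\delta_i)$. This proves the claim.

An entry that is reset was zero at the parent. By (12) and (14), its value before the reset is $O(s_w)$. Without a reset $J$ would be unchanged, so
$$|J_{w'}-J_w|\le Cs_w.\tag{16}$$
The same estimates give, for every $x\in K$ and $s=|x-x_w|$,
$$|J_w(x-x_w)|\le Cs\max(\delta_1,s).\tag{17}$$

Let $w,w'$ be distinct leaves. Their last common ancestor has diameter at least $\delta_1$. By (13), (16) and (17),
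$$|J_w-J_{w'}|\le C|x_w-x_{w'}|,\qquad |J_w(x_{w'}-x_w)|\le C|x_w-x_{w'}|^2.$$
Whitney's theorem gives $h$ with $\|h\|_*\le C$, and with $h(x_w)=0$ and $\nabla h(x_w)=J_w$ at every leaf.

Every point of $K$ is within $\delta_1$ of a leaf point. By (17) and Taylor's formula,
$$\|h\|_K\le C\delta_1^2=C\mu,\qquad \min_K|\nabla h|\ge c\,\delta_n-C\delta_1.$$
Adding a small fixed multiple of $h$ to one component of $F_o$ gives a member of FFS. For small $\mu$, this proves (ii). □
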